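# A Short Proof of the Chi-Squared Limit in Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Holzmann and Boysen proved that the normalized integrated square error of a deconvolution kernel density estimator, taken about its mean, has a limit proportional to a chi-squared variable with 2 d.f. Their theorem concerns supersmooth errors with exponent $\lambda>1$ and kernels whose Fourier transform has compact support and behaves like a power at its endpoints. We give a short proof from the Cauchy–Schwarz inequality, dominated convergence and the central limit theorem for bounded vectors in the plane. It uses no U-statistics, and it needs neither a moment condition nor a square-integrable target density. The same estimates identify the limit for $\lambda=1$, which is not normal.

*Key words:* central limit theorem, deconvolution, empirical characteristic function, integrated square error, supersmooth errors

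## 1. Introduction

Consider i.i.d. real observations $X_k=Z_k+\epsilon_k$, $k=1,\dots,n$, where $Z_k$ has an unknown density $f$ and is independent of the error $\epsilon_k$, whose density $\psi$ is known. Write $g=f*\psi$ for the density of $X_k$, and $\Phi_u(t)=\int u(x)e^{itx}\,dx$ for the Fourier transform of a function $u$. For a kernel $K$ and a bandwidth $h>0$, the deconvolution estimator of $f$ (Carroll & Hall, 1988; Stefanski & Carroll, 1990) is

$$
\hat f_n(x)=\frac1{2\pi}\int_{\mathbb R}e^{-itx}\,\Phi_K(ht)\frac{\hat\Phi_n(t)}{\Phi_\psi(t)}\,dt,
\qquad \hat\Phi_n(t)=\frac1n\sum_{k=1}^n e^{itX_k}.
$$

Its mean is $K_h*f$, where $K_h=K(\cdot/h)/h$. We are interested in

$$
T_n=\int_{\mathbb R}\big(\hat f_n-K_h*f\big)^2(x)\,dx .
$$

Under suitable conditions, such statistics are asymptotically normal when there is no error (Bickel & Rosenblatt, 1973; Hall, 1984) and when $\Phi_\psi$ decays polynomially (Piterbarg & Penskaya, 1993). For supersmooth errors, where

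$$
\Phi_\psi(t)\sim C_\psi|t|^{\lambda_0}e^{-|t|^\lambda/\mu},\qquad |t|\to\infty, \tag{1}
$$

Holzmann & Boysen (2006) found a chi-squared limit with 2 d.f. instead. They require $\lambda>1$, the kernel condition stated in section 2, $f\in L^2$ and $EX_1^2<\infty$.

Their proof, the only one known to us, expands $T_n$ as a double sum. After treating the diagonal, they approximate the rest by a triangular array of degenerate U-statistics in the variables $X_k/h \bmod 2\pi$. A Skorohod coupling replaces these variables by uniform ones, and the spectral limit theorem for degenerate U-statistics gives the result. The argument is written out for normal errors, and the full details for (1) are left to a technical report.

Here we do not expand the square. After normalization, $T_n$ is a weighted integral of $|W_n(t)|^2$, where $W_n=\sqrt n(\hat\Phi_n-\Phi_g)$, and the weight concentrates at $t=1/h$. The process $W_n$ is continuous in mean square, uniformly in $n$ and $t$. One application of the Cauchy–Schwarz inequality therefore replaces the whole statistic by $|W_n(1/h)|^2$. The two degrees of freedom are the real and imaginary parts of this single normalized sum.

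Several ingredients come from earlier work. Van Es & Uh (2005) showed that the frequency $1/h$ governs the pointwise error, an idea on which Holzmann and Boysen also build. Our lemma 1, which we prove in full, uses the substitution from van Es and Uh's lemma 5. The interpretation of such a weight as a probability density appears in van Es & Uh (2004). For the supremum distance with $\lambda=2$, van Es & Gugushvili (2008) obtained a Rayleigh limit as the length of a bivariate normal vector, which is the closest precedent for our last step. The second moments of $W_n$ are classical (cf. Feuerverger & Mureika, 1977; Csörgő, 1981). Our contribution is the direct comparison (7) below, which makes the U-statistic analysis unnecessary.

Section 2 contains the theorem and its complete proof. Section 3 is a supplement on the case $\lambda=1$.

## 2. Integrated square error asymptotics

We impose one condition on the error and one on the kernel. The density $f$ is arbitrary.

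**Assumption 1**

The function $\Phi_\psi$ has no real zeros and satisfies (1) with $\lambda>1$, $\mu>0$, $\lambda_0\in\mathbb R$ and $C_\psi\in\mathbb R\setminus\{0\}$.

**Assumption 2**

The kernel $K$ is square-integrable, and $\Phi_K$ is real, even and zero outside $[-1,1]$, with $\Phi_K(0)=1$. For some $A>0$ and $\alpha\ge0$,

$$
\Phi_K(1-x)=Ax^\alpha+o(x^\alpha),\qquad x\searrow0 .
$$

These are the error and kernel conditions of Holzmann & Boysen (2006). Square-integrability of $K$ is implicit there (see their equation (8)), and it is automatic when $\Phi_K$ is bounded, as for the sinc kernel or any integrable kernel.

Throughout, $Y_1$ and $Y_2$ denote independent standard normal variables, and $h=h_n$ may tend to zero at any rate. We first state the most familiar case.

**Theorem 1**

*Let $\psi$ be the standard normal density and let assumption 2 hold. Then, as $n\to\infty$ and $h\to0$,*

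$$
\frac{2^{1+2\alpha}\pi n}{A^2\Gamma(2\alpha+1)\,h^{1+4\alpha}e^{1/h^2}}\,T_n\xrightarrow{\mathcal L}\frac{Y_1^2+Y_2^2}{2}.
$$

For general errors, put

$$
\delta=\frac{\mu h^\lambda}{2\lambda},\qquad
m_h=\frac{A^2\Gamma(2\alpha+1)}{\pi C_\psi^2}\,\delta^{2\alpha+1}h^{2\lambda_0-1}\exp\Big(\frac{2}{\mu h^\lambda}\Big). \tag{2}
$$

**Theorem 2**

*Let assumptions 1 and 2 hold. Then, as $n\to\infty$ and $h\to0$,*

$$
\frac{nT_n}{m_h}
=\frac{(2\lambda)^{1+2\alpha}\pi C_\psi^2\,n\,T_n}{A^2\mu^{1+2\alpha}\,\Gamma(2\alpha+1)\,h^{\lambda-1+2\lambda\alpha+2\lambda_0}\,e^{2/(\mu h^\lambda)}}
\xrightarrow{\mathcal L}\frac{Y_1^2+Y_2^2}{2}.
$$

Theorem 1 is the case $\lambda=\mu=2$, $\lambda_0=0$, $C_\psi=1$, so one proof serves for both. It has three steps: we locate the weight in Parseval's formula, replace every frequency by $1/h$, and apply the central limit theorem at that frequency.

*Proof of theorem 2*

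*Step 1: the weight.* Define

$$
W_n(t)=\frac1{\sqrt n}\sum_{k=1}^n\big(e^{itX_k}-\Phi_g(t)\big),
\qquad
w_h(t)=\frac{\Phi_K(ht)^2}{\pi m_h|\Phi_\psi(t)|^2}.
$$

The Fourier transform of $\sqrt n(\hat f_n-K_h*f)$ is $\Phi_K(ht)W_n(t)/\Phi_\psi(t)$, whose modulus is even in $t$. By Parseval's formula,

$$
\frac{nT_n}{m_h}=\int_0^{1/h}|W_n(t)|^2\,w_h(t)\,dt. \tag{3}
$$

**Lemma 1**

*Under assumptions 1 and 2, every bounded continuous function $r$ on $[0,\infty)$ satisfies*

$$
\int_0^{1/h}r(1/h-t)\,w_h(t)\,dt\to r(0),\qquad h\to0 .
$$

*Proof.* Fix $\eta\in(0,1)$ such that $|\Phi_K(1-x)|\le2Ax^\alpha$ for $0<x\le\eta$. Since $\Phi_\psi$ is continuous and has no zeros, (1) gives $|\Phi_\psi(t)|^{-2}\le C(1+t)^{2|\lambda_0|}e^{2t^\lambda/\mu}$ for all $t\ge0$. Also $\int\Phi_K(ht)^2\,dt=O(1/h)$. Hence, for some constant $c$,

$$
\int_0^{(1-\eta)/h}w_h(t)\,dt
=O\bigg(h^{-c}\exp\Big(-\frac{2\,(1-(1-\eta)^\lambda)}{\mu h^\lambda}\Big)\bigg)\to0 .
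$$

On the remaining interval substitute $t=(1-\delta v)/h$. Using (1), (2) and $2/(\mu h^\lambda)=1/(\lambda\delta)$, we can write its contribution as

$$
\int_0^{\eta/\delta}r(\delta v/h)\,p_h(v)\,dv, \tag{4}
$$

where

$$
p_h(v)=\frac{1+o(1)}{\Gamma(2\alpha+1)}
\Big(\frac{\Phi_K(1-\delta v)}{A\delta^\alpha}\Big)^2(1-\delta v)^{-2\lambda_0}
\exp\Big(\frac{(1-\delta v)^\lambda-1}{\lambda\delta}\Big).
$$

The $o(1)$ is uniform in $v$, because $t\ge(1-\eta)/h\to\infty$.

For fixed $v>0$, $p_h(v)$ tends to the probability density $v^{2\alpha}e^{-v}/\Gamma(2\alpha+1)$. By the choice of $\eta$ and the inequality $(1-\delta v)^\lambda\le1-\delta v$, we have $p_h(v)\le C'v^{2\alpha}e^{-v/\lambda}$ on $(0,\eta/\delta]$ for all small $h$. Finally, $\delta/h\to0$ because $\lambda>1$. By dominated convergence, (4) tends to $r(0)$. ∎

*Proof of theorem 2 continued*

*Step 2: reduction to one frequency.* Put

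$$
\rho(u)=\big(E|e^{iuX_1}-1|^2\big)^{1/2}=\big(2-2\Re\Phi_g(u)\big)^{1/2}.
$$

This function is even, bounded and continuous, and $\rho(0)=0$. The summands of $W_n$ are i.i.d. and centred, and centring does not increase a second moment. Thus, for all $n$, $s$ and $t$,

$$
E|W_n(t)|^2\le1,\qquad
E|W_n(t)-W_n(s)|^2\le E|e^{itX_1}-e^{isX_1}|^2=\rho(s-t)^2 . \tag{5}
$$

Since $\big||a|^2-|b|^2\big|\le|a-b|\,(|a|+|b|)$, the Cauchy–Schwarz inequality gives

$$
E\,\Big||W_n(t)|^2-|W_n(s)|^2\Big|\le2\rho(s-t). \tag{6}
$$

Take $s=1/h$ and integrate against $w_h$. By (3) and the first bound in (5),

$$
E\,\bigg|\frac{nT_n}{m_h}-|W_n(1/h)|^2\bigg|
\le2\int_0^{1/h}\rho(1/h-t)\,w_h(t)\,dt+\bigg|\int_0^{1/h}w_h(t)\,dt-1\bigg| . \tag{7}
$$

Both terms on the right tend to zero, by lemma 1 with $r=\rho$ and with $r=1$.

*Step 3: the limit at that frequency.* We use the central limit theorem in the following form. For each $n$, let $\xi_{n,1},\dots,\xi_{n,n}$ be centred i.i.d. vectors in $\mathbb R^d$, bounded by a constant independent of $n$. If their covariance matrix tends to $\Sigma$, then $n^{-1/2}\sum_k\xi_{n,k}\xrightarrow{\mathcal L}N(0,\Sigma)$. This is Lindeberg's theorem combined with the Cramér–Wold device (Billingsley, 1995, theorems 27.2 and 29.4).

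Regard $\xi=e^{iX_1/h}-\Phi_g(1/h)$ as a vector in the plane. We have $|\xi|\le2$. As $|\Phi_g|\le|\Phi_\psi|$ vanishes at infinity,

$$
E|\xi|^2=1-|\Phi_g(1/h)|^2\to1,\qquad
E\xi^2=\Phi_g(2/h)-\Phi_g(1/h)^2\to0 .
$$

With $\xi=U+iV$, this says that $E(U^2+V^2)\to1$, $E(U^2-V^2)\to0$ and $E(UV)\to0$. So the covariance matrix tends to half the identity, and

$$
W_n(1/h)\xrightarrow{\mathcal L}\frac{Y_1+iY_2}{\sqrt2}.
$$

Hence $|W_n(1/h)|^2\xrightarrow{\mathcal L}(Y_1^2+Y_2^2)/2$. By (7) and Slutsky's lemma, $nT_n/m_h$ has the same limit. ∎

*Remark 1.* The original proof uses $f\in L^2$ for the diagonal of the double sum, which does not arise here. It uses $EX_1^2<\infty$ to control trigonometric increments, for which the continuity of $\Phi_g$ suffices in (5). Theorem 2 therefore covers symmetric stable errors of every index $\lambda\in(1,2]$. For $\lambda=3/2$, this confirms what the simulations of Holzmann & Boysen (2006, section 3) suggested.

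## 3. The boundary case

Holzmann & Boysen (2006, remark 2) conjectured that $T_n$ is not asymptotically normal when $\lambda=1$. This case includes Cauchy errors and the $t$-distribution with 5 d.f. from their simulations. The weight now spreads over a range of frequencies of fixed width, as van Es & Uh (2004) observed for the pointwise error. Combining (6) with a standard discretization of the integral gives the limit.

Let $\gamma$ be the gamma distribution with shape $2\alpha+1$ and scale $\mu/2$. Let $G$ be a centred complex Gaussian process with

$$
E\,G(s)\overline{G(s')}=\Phi_g(s'-s),\qquad E\,G(s)G(s')=0 .
$$

Such a process exists because $\Phi_g$ is positive definite. It is continuous in mean square, so we may take a measurable version.

**Theorem 3**

*Let assumption 1 hold with $\lambda=1$ in place of $\lambda>1$, and let assumption 2 hold. Then, as $n\to\infty$ and $h\to0$,*

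$$
\frac{nT_n}{m_h}\xrightarrow{\mathcal L}Q=\int_0^\infty|G(s)|^2\,\gamma(ds).
$$

*Moreover, $EQ=1$ and $0<\operatorname{var}Q<1$. In particular, $Q$ is neither normal nor a multiple of a chi-squared variable with 2 d.f.*

*Proof.* The estimates in the proof of lemma 1 remain valid for $\lambda=1$. The only change is that the factor $r(\delta v/h)=r(\mu v/2)$ in (4) no longer depends on $h$. Writing $\nu_h(ds)=w_h(1/h-s)\,ds$ on $[0,1/h]$, we obtain

$$
\int r\,d\nu_h\to\int r\,d\gamma\qquad\text{for every bounded measurable } r. \tag{8}
$$

Put $G_n(s)=W_n(1/h-s)$, so that $nT_n/m_h=\int|G_n|^2\,d\nu_h$ by (3). Since $\Phi_g$ vanishes at infinity, for fixed $s$ and $s'$ we have

$$
E\,G_n(s)\overline{G_n(s')}=\Phi_g(s'-s)+o(1),\qquad
E\,G_n(s)G_n(s')=\Phi_g(2/h-s-s')+o(1)\to0 .
$$

By the central limit theorem stated in step 3, the finite-dimensional distributions of $G_n$ converge to those of $G$.

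For a positive integer $j$, let $\tau_j(s)=\min(\lfloor js\rfloor/j,\,j)$, and set

$$
Q_{n,j}=\int|G_n(\tau_j(s))|^2\,\nu_h(ds),\qquad Q_j=\int|G(\tau_j(s))|^2\,\gamma(ds).
$$

These are finite sums, and their coefficients converge by (8). Hence $Q_{n,j}\xrightarrow{\mathcal L}Q_j$ for each $j$. The process $G$ satisfies $E|G(s)|^2=1$ and $E|G(s)-G(s')|^2=\rho(s-s')^2$, so (6) holds for $G$ as well as for $G_n$. Together with (8), this shows that both $\limsup_nE|nT_n/m_h-Q_{n,j}|$ and $E|Q-Q_j|$ are at most

$$
2\int\rho(s-\tau_j(s))\,\gamma(ds).
$$

This bound tends to zero as $j\to\infty$, by dominated convergence. Thus $E\varphi(nT_n/m_h)\to E\varphi(Q)$ for every bounded Lipschitz function $\varphi$, which proves the convergence in law.

Fubini's theorem and the formula for Gaussian fourth moments give $EQ=1$ and

$$
\operatorname{var}Q=\iint|\Phi_g(s-s')|^2\,\gamma(ds)\,\gamma(ds').
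$$

The integrand is positive near the diagonal. It is less than one off the diagonal, because $X_1$ has a density. Therefore $0<\operatorname{var}Q<1$. Being non-negative and non-constant, $Q$ is not normal. Nor is it a multiple of a chi-squared variable with 2 d.f., since its variance would then equal its squared mean. ∎
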